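# Label-Only Byzantine Failures in Distributed Multiclass Sparse Linear Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

When a fraction $\alpha$ of machines is Byzantine and each holds $n$ samples, general error bounds contain a floor of order at least $\alpha/\sqrt n$. The Byzantine machines in the experiments of Bao et al. [2022], however, alter only class labels. We ask how much harm such machines can do if they choose labels arbitrarily after seeing all $N$ samples. We study Gaussian discriminant analysis with a fixed number $K$ of classes, an unknown well-conditioned covariance, $s$-sparse directions in $\mathbb R^p$, and a trusted master with enough data for a rough estimate.

At constant class separation, a polynomial-time distributed algorithm attains the centralized rate $\epsilon=\sqrt{s\log p/N}$ even if every local label is corrupted. For equally likely classes whose means form a well-conditioned simplex of known scale $\Delta\le1$, with $\alpha$ below and bounded away from $1/2$ and under mild size conditions, the minimax $\ell_2$ rate is $\epsilon+\min\{\alpha/\sqrt n,u_K\}$. Here $u_K=\epsilon/\Delta^2$, with exactly two exceptions: $u_2=\epsilon/\Delta^3$ and $u_4=\epsilon/\Delta^2+1/(\Delta^3\sqrt N)$.

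## 1 INTRODUCTION

Linear discriminant analysis (LDA) models a label $Y\in\{1,\dots,K\}$ and a feature vector $X\in\mathbb R^p$ by
$$\mathbb P(Y=k)=\pi_k,\qquad X\mid Y=k\sim\mathcal N(\mu_k,\Sigma).$$
The Bayes rule depends on $X$ through the directions $\theta_k^*=\Sigma^{-1}(\mu_k-\mu_1)$. In high dimensions these are assumed to share a support of size at most $s$.

Bao et al. [2022] estimate these directions from $N=n(M+1)$ samples held by a trusted master and $M$ local machines, of which a fraction $\alpha$ is Byzantine. After enough rounds, their Theorem 3.1 bounds the $\ell_2$ error of median aggregation by a multiple of
$$\sqrt{\frac{s\log p}{N}}+\alpha\sqrt{\frac sn}+\frac{\sqrt s}{n}.\tag{1.1}$$
The last two terms do not decrease as machines are added. Against arbitrary messages, a term of order $\alpha/\sqrt n$ is unavoidable even for estimating a Gaussian mean [Yin et al., 2018].

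Their experiments use a more limited adversary: a Byzantine machine keeps its features and replaces $Y$ by $K+1-Y$. This restriction matters in LDA, because the features follow a Gaussian mixture with the same parameters that govern the labels. False labels can therefore be checked against true features. The check weakens as the classes approach one another, since the mixture then resembles a single Gaussian with unknown covariance. This raises the question we study: *what is the statistical cost of Byzantine machines that can falsify only labels?*

### 1.1 OUR CONTRIBUTIONS

Let $\epsilon=\sqrt{s\log p/N}$, and let $\Delta\le1$ be the scale of the distances between class means. Throughout, $K$ is fixed, $\Sigma$ is unknown and well conditioned, and $n\Delta^2$ exceeds a large multiple of $s\log p$.

1. At constant separation, with priors bounded below, we attain error $O(\epsilon)$ for every $\alpha\le1$ and every $M$. The algorithm runs in polynomial time and uses $O(\log N)$ rounds of $O(p)$ numbers per machine.
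2. For equal priors and means forming a well-conditioned simplex, we determine the minimax rate up to constants, under the size conditions of Section 3 and with $\alpha$ below and bounded away from $1/2$. As $M$ grows, the error stays at $\alpha/\sqrt n$ over a finite range and then falls again.
3. In that setting, two classes and four classes have a worse dependence on $\Delta$ than every other number of classes.

### 1.2 RELATED WORK

Guarantees against arbitrary messages are given by Yin et al. [2018] and Zhu et al. [2023], and for sparse models by Wang et al. [2026a,b]. They make no use of intact features. For example, Wang et al. [2026b] reach the centralized rate in sparse softmax regression when $\alpha$ is of order $M^{-1/2}$. Random mislabeling in LDA was studied by Lachenbruch [1966]. Our adversary may choose labels as a function of all features.

The idea that unlabeled data identify a mixture while a few labels name its components is classical [Castelli and Cover, 1996]. Ţifrea et al. [2023] and Azar and Nadler [2024] study it for two classes with known spherical covariance and clean labels. With unknown covariance, Cai et al. [2019] attain the rate $\epsilon$ without labels, given a good initializer and separation above a sufficiently large constant. Theorem 3.1 permits any fixed separation.

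Two papers are closest to our weak-separation results. Verzelen and Arias-Castro [2017] find detection thresholds for sparse two-component mixtures with unknown covariance, and our exponent for $K=2$ is the estimation counterpart of their symmetric threshold. Agostini et al. [2021] study when third moments identify a homoscedastic mixture with generic unknown weights, and their exceptional cases include two, three and four components. Lemma A.3(b) is a counterpart for fixed equal weights. We know of no earlier minimax rate for label attacks in this model.

Several tools are borrowed. Identity (2.3) underlies non-Gaussian component analysis [Blanchard et al., 2006], and our one-dimensional moment fit follows Lindsay [1989]. The regression form (2.1) appears in Bing et al. [2024], and the thresholding analysis follows Jain et al. [2014]. Directional medians and the two-point contamination argument are standard in robust estimation [Chen et al., 2018]. Our hard instances hide a moment-matched law in an unknown subspace, as in Diakonikolas et al. [2017].

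### 1.3 NOTATION

Fix $K\ge2$, $c_0\ge2K$ and a failure probability $\delta\in(0,1/10)$. Constants, including those in $\lesssim$ and $\asymp$, depend only on these three numbers. We assume $p\ge2$ and $M\ge1$, and write
$$\operatorname{err}(\widehat\theta)=\max_{2\le k\le K}\|\widehat\theta_k-\theta^*_k\|_2 .$$
For the integer $\bar s\asymp s$ chosen below, $\|v\|_*=\max_{|I|\le2\bar s}\|v_I\|_2$.

## 2 MODELS AND ALGORITHMS

The $N$ pairs $(X_i,Y_i)$ are independent draws from the LDA model. Class counts on each machine are therefore random, whereas Bao et al. [2022] fix them.

A **label attack** replaces the labels on at most $\alpha M$ local machines by arbitrary values. Both the machines and the values may depend on all the data and on the true parameters. Every machine then follows the protocol. The master is never attacked.

We consider two regimes.

- **Regime I.** The priors are unknown, $\pi_k\ge1/c_0$, and $1/c_0\le\|\mu_k-\mu_l\|_2\le c_0$ for $k\ne l$. Here we put $\Delta=1$.
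- **Regime II.** All priors equal $1/K$, and the $K-1$ singular values of $[\mu_2-\mu_1,\dots,\mu_K-\mu_1]$ lie in $[\Delta/c_0,c_0\Delta]$, where $0<\Delta\le1$.

Estimators may use the regime, $s$, $\Delta$ and the fixed constants.

**From class means to directions.** Put
$$T=\operatorname{Cov}(X),\quad \nu_k=\mu_k-\mathbb EX,\quad \beta_k=T^{-1}\nu_k,\quad \vartheta_k=\Sigma^{-1}\nu_k.$$
Let $\nu,\beta,\vartheta$ be the matrices with these columns, and let $\Pi=\operatorname{diag}(\pi)$. Since $T=\Sigma+\nu\Pi\nu^\top$,
$$\vartheta=\beta\,(I-\Pi\beta^\top T\beta)^{-1},\qquad \theta_k^*=\vartheta_k-\vartheta_1.\tag{2.1}$$
The inverse equals $I+\Pi\nu^\top\vartheta$. Each $\vartheta_k$, and hence each $\beta_k$, is supported on the common support of the $\theta^*_l$.

No label attack affects the sample covariance $\widehat T$ of the $Mn$ local feature vectors, and a product $\widehat Tv$ costs one round of $O(p)$ communication. Set $L=c_0+4c_0^2$, $\omega=1/(c_0L)$ and $\bar s=\lceil17s/\omega^2\rceil$. Let $\operatorname{IHT}(\widehat T,g)$ be the result of $\lceil C\log N\rceil$ iterations, started at zero, of
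$$x\leftarrow H_{\bar s}\big(x-L^{-1}(\widehat Tx-g)\big),\tag{2.2}$$
where $H_{\bar s}$ keeps the $\bar s$ entries of largest magnitude.

Given estimates $\widehat\nu$ and $\widehat\pi$, the routine **Solve** computes $\widehat\beta_k=\operatorname{IHT}(\widehat T,\widehat\nu_k)$ and substitutes $\widehat\beta,\widehat\Pi,\widehat T$ in (2.1). It then projects each $\widehat\theta_k$ onto the ball of radius $c_0^2$. If any step of a procedure is undefined, the output is zero.

**Synthetic labels.** Let $Z=U^\top X$ be a low-dimensional projection, with centered class means $a_l=U^\top\nu_l$. Gaussian integration by parts within each class gives, for every polynomial $f$,
$$\operatorname{Cov}(X,f(Z))=\sum_l\pi_l\nu_l\,\mathbb E[f(Z)\mid Y=l]+\Sigma U\,\mathbb E\nabla f(Z).\tag{2.3}$$
Suppose $\mathbb E\nabla f(Z)=0$ and the conditional means equal $\mathbb I(l=k)$ up to a common constant. Then the right side is $\pi_k\nu_k$, so $f(Z)$ can replace the indicator of class $k$. The projection need not be accurate for this identity to hold.

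---

**Algorithm 1: Distributed sparse LDA with synthetic labels**

1. **Pilot.** From its own sample, the master computes class frequencies $\widetilde\pi_k$, centered class means $\widetilde\nu_k$, the sample covariance $\widetilde T$, and $\widetilde\beta_k=\operatorname{IHT}(\widetilde T,\widetilde\nu_k)$.

2. **Projection.** In Regime I, $U$ is a unit vector in the span of the $\widetilde\beta_k$ that maximizes $\min_{k\ne l}|U^\top(\widetilde\nu_k-\widetilde\nu_l)|$. In Regime II, $U$ is an orthonormal basis of the span of $\widetilde\beta_1,\dots,\widetilde\beta_{K-1}$. Put $\widetilde a_l=U^\top\widetilde\nu_l$. The master collects the mean $\bar Z$ and the central moments, up to order $2K$, of the local values $Z_i=U^\top X_i$.

3. **Moment fit.** For a small constant $\rho$, let $\widehat\psi$ minimize $\|F(\psi)-\widehat F\|$ over $\|\psi-\widetilde\psi\|\le\rho$.
   - *Regime I.* Here $\psi=(\pi,a,v)$ with $\sum_l\pi_l=1$. The map $F$ lists the first $2K$ moments of $\sum_l\pi_l\mathcal N(a_l,v)$, and $\widehat F$ lists those of the $Z_i-\bar Z$. The pilot is $\widetilde\psi=(\widetilde\pi,\widetilde a,\,U^\top\widetilde TU-\sum_l\widetilde\pi_l\widetilde a_l^2)$.
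   - *Regime II.* Here $\psi=a/\Delta$ with $\sum_l a_l=0$, and $\widetilde\psi=\widetilde a/\Delta$. The map $F$ is the third cumulant tensor of the uniform law on $\psi_1,\dots,\psi_K$, and $\widehat F$ is the sample third cumulant divided by $\Delta^3$. If $K\in\{2,4\}$, append the fourth cumulants, dividing the sample one by $\Delta^4$. Put $\widehat\pi_k=1/K$.

4. **Synthetic labels.**
   - *Regime I.* Let $q_k$ have degree at most $2K-1$, with $q_k(\widehat a_l)=\mathbb I(l=k)$ and $q_k'(\widehat a_l)=0$. Let $\widehat f_k$ be the polynomial with $\mathbb E\widehat f_k(t+\sqrt{\widehat v}\,\zeta)=q_k(t)$ for $\zeta\sim\mathcal N(0,1)$.
   - *Regime II, $K\ge3$.* Solve $w_k^\top\widehat a_l=\mathbb I(l=k)-1/K$, and put $\widehat f_k(z)=\frac K{K-2}(w_k^\top z)^2$.
   - *Regime II, $K=2$.* Put $\widehat f_k(z)=-(z^3-3\widehat\tau z)/(4\widehat a_k^3)$, where $\widehat\tau$ is the sample variance of the $Z_i$.

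5. **Aggregation.** Pool the local samples to obtain $\widehat\nu_k=\widehat{\operatorname{Cov}}\big(X,\widehat f_k(Z-\bar Z)\big)/\widehat\pi_k$. Return $\operatorname{Solve}(\widehat\nu,\widehat\pi)$.

---

The algorithm never reads a local label. Steps 2 and 3 are optimizations in fixed dimension, and an additive tolerance of $N^{-1/2}$ suffices in the proofs. Grid search therefore gives polynomial running time.

When the classes are very close, the local labels are worth using despite the attack.

**Algorithm 2 (directional medians, Regime II).** Let $\mathcal V$ be a union of $1/2$-nets of the unit spheres on all coordinate sets of size $\min(2\bar s,p)$, with $\log|\mathcal V|\lesssim s\log p$. Machine $m$ reports its class means $\widehat\mu_{m,k}$, using zero for an empty class. Choose
$$\check\mu_k\in\arg\min_\mu\max_{v\in\mathcal V}\Big|v^\top\mu-\operatorname*{median}_{1\le m\le M}v^\top\widehat\mu_{m,k}\Big|.$$
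Apply Solve with $\widehat\nu_k=\check\mu_k-K^{-1}\sum_l\check\mu_l$ and $\widehat\pi_k=1/K$. This procedure is not computationally efficient.

## 3 THEORETICAL RESULTS

We use the following conditions, in which $C_0$ is a sufficiently large constant.

**(C1)** The eigenvalues of $\Sigma$ lie in $[1/c_0,c_0]$, and the $\theta_k^*$ have a common support of size at most $s$.

**(C2)** $n\Delta^2\ge C_0s\log p$.

**(C3)** $\alpha\le1/2-1/c_0$, $\;n\ge C_0\log(M+1)$, and $2K\le s\le\sqrt p$.

Condition (C2) lets the master estimate the directions to a small constant relative error. Condition (C3) is needed only for the minimax statement. We assume neither irrepresentability nor sparsity of $\Sigma^{-1}$. All proofs are in the appendix.

### 3.1 ESTIMATION ERROR BOUNDS

**Theorem 3.1.** *In Regime I, assume (C1) and (C2). With probability at least $1-\delta$, Algorithm 1 satisfies $\operatorname{err}(\widehat\theta)\le C\epsilon$ under every label attack, for every $\alpha\in[0,1]$.*

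Regime I and (C1) match the covariance and separation conditions of Bao et al. [2022] up to constants. Against label attacks, the theorem removes the last two terms of (1.1) and the need for an honest majority.

To describe weak separation, define
$$u_K=\begin{cases}\epsilon/\Delta^3,&K=2,\\[2pt] \epsilon/\Delta^2+1/(\Delta^3\sqrt N),&K=4,\\[2pt] \epsilon/\Delta^2,&K=3\text{ or }K\ge5.\end{cases}$$

**Theorem 3.2.** *In Regime II, assume (C1) and (C2). With probability at least $1-\delta$, Algorithm 1 satisfies $\operatorname{err}(\widehat\theta)\le Cu_K$ under every label attack, for every $\alpha\in[0,1]$.*

### 3.2 THE MINIMAX RATE

**Theorem 3.3.** *Consider the models in Regime II that satisfy (C1), and assume (C2) and (C3). Put*
$$R_K=\epsilon+\min\Big\{\frac{\alpha}{\sqrt n},\,u_K\Big\}.$$

*(a) An estimator that does not use $\alpha$ has error at most $CR_K$ with probability at least $1-\delta$, for every such model and every label attack.*

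*(b) For every estimator, even one given all features and reported labels, some such model and some label attack force error at least $cR_K$ with probability at least $1/10$. The attacked machines can be chosen independently of the data.*

Fix $n$ and $\alpha>0$, and let $M$ grow within (C3). The rate equals the centralized rate until $M\asymp s\log p/\alpha^2$. It then stays at $\alpha/\sqrt n$ while $M$ grows by a further factor $\Delta^{-4}$, after which it decreases as $M^{-1/2}$. For $K=2$ the factor is $\Delta^{-6}$, and for $K=4$ it is $\Delta^{-4}+\Delta^{-6}/(s\log p)$.

The exceptions have a geometric explanation. Because $\Sigma$ is unknown, second moments of the features cannot locate the classes, so the first useful information is in the third cumulant. For two equally likely classes this cumulant vanishes. For four classes with means $(d_1\sigma_1,d_2\sigma_2,d_3\sigma_1\sigma_2)$, where $\sigma_1,\sigma_2\in\{\pm1\}$, it records only the product $d_1d_2d_3$. Stretching one axis and shrinking another is then invisible below fourth order. Lemma A.3 shows that no other $K$ admits such a deformation.

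## 4 CONCLUSIONS

In Gaussian sparse LDA with a trusted pilot, label attacks impose no permanent error floor in either regime. For a balanced, well-conditioned simplex of classes, Theorem 3.3 gives their cost up to constants.

The guarantees rely on Gaussian classes with a common covariance, and they give no protection against falsified features or messages. The lower bound lets the adversary see every machine's features. We have not determined the weak-separation rate for less informed adversaries, unequal priors or affinely dependent means.

## APPENDIX: PROOFS

Both algorithms are translation invariant, so we take $\mathbb EX=0$. Then $\|\nu_k\|_2\le2c_0\Delta$, the eigenvalues of $T$ lie in $[1/c_0,L]$, and $X$ is sub-Gaussian with a bounded constant. The upper bounds intersect a bounded number of events. By enlarging constants, we make their total failure probability at most $\delta$.

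### A.1 CONCENTRATION AND THE SOLVER

We use the standard sub-Gaussian covariance bound [Vershynin, 2018, Theorem 4.6.1]. For $N'$ samples, a coordinate set $I$ and $t>0$, with probability at least $1-2e^{-t}$,
$$\Big\|\Big(\frac1{N'}\sum_iX_iX_i^\top-T\Big)_{II}\Big\|_2\lesssim\sqrt{\frac{|I|+t}{N'}}+\frac{|I|+t}{N'}.\tag{A.1}$$

**Lemma A.1.** *Let $U$ be fixed, with at most $K$ orthonormal columns, and let $\epsilon'=\sqrt{s\log p/N'}\le1$. For a sample of size $N'$, the following hold with any prescribed constant probability.*

*(a) $\|(\widehat T-T)v\|_*\lesssim\epsilon'\|v\|_2$ for all $2\bar s$-sparse $v$.*

*(b) For every $g$ that is a class indicator or a monomial in $Z=U^\top X$ of degree at most $2K$,*
$$|\bar g-\mathbb Eg|\lesssim N'^{-1/2},\qquad\|\widehat{\operatorname{Cov}}(X,g)-\operatorname{Cov}(X,g)\|_*\lesssim\epsilon'.$$

*Proof.* For (a), take a union bound in (A.1) over $|I|\le4\bar s$. Centering contributes $O(\epsilon'^2)$, since $\|\bar X\|_\infty\lesssim\sqrt{\log p/N'}$.

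The first claim in (b) is Chebyshev's inequality. For the second, let $\xi=X-\mu_Y$ and $\xi'=\xi-\mathbb E[\xi\mid U^\top\xi]$. The remainder
$$X-\xi'=\mu_Y+\Sigma U(U^\top\Sigma U)^{-1}U^\top\xi$$
satisfies $\mathbb E\|X-\xi'\|_2^4\lesssim1$. By Chebyshev's inequality, its contribution to the error is $O(N'^{-1/2})$ in $\ell_2$.

The Gaussian vector $\xi'$ is independent of $(Y,Z)$. Given all $(Y_i,Z_i)$, the vector $\widehat{\operatorname{Cov}}(\xi',g)$ is centered Gaussian with covariance at most $\widehat{\operatorname{Var}}(g)\Sigma/N'$. Markov's inequality gives $\widehat{\operatorname{Var}}(g)\lesssim1$. The largest entry of this vector is thus $O(\sqrt{\log p/N'})$, which proves (b). ∎

**Lemma A.2.** *Suppose Lemma A.1(a) holds and $\epsilon'$ is sufficiently small. For all $g$ and $k$,*
$$\|\operatorname{IHT}(\widehat T,g)-\beta_k\|_2\lesssim\epsilon'+\|g-\nu_k\|_*.$$
*Moreover, Solve has error $O(h)$, where $h=\epsilon'+\max_k(\|\widehat\nu_k-\nu_k\|_*+|\widehat\pi_k-\pi_k|)$.*

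*Proof.* Let $H_{\bar s}$ keep the set $I$ of entries of $y$, and put $J=\operatorname{supp}(\beta_k)\setminus I$. Then
$$H_{\bar s}(y)-\beta_k=(y-\beta_k)_{I\cup J}-y_J.$$
If $J$ is nonempty, each entry of $y_J$ is dominated in magnitude by at least $\bar s-s$ retained entries on which $\beta_k$ vanishes. Hence
$$\|H_{\bar s}(y)-\beta_k\|_2\le\Big(1+\sqrt{\tfrac{s}{\bar s-s}}\Big)\|y-\beta_k\|_*\le(1+\omega/4)\|y-\beta_k\|_*.$$
For an $\bar s$-sparse $x$ and $y=x-L^{-1}(\widehat Tx-g)$, Lemma A.1(a) gives
$$\|y-\beta_k\|_*\le(1-\omega/2)\|x-\beta_k\|_2+C(\epsilon'+\|g-\nu_k\|_*).$$
So (2.2) contracts by the factor $1-\omega/4$, up to the stated error. This proves the first claim.

If $h$ is below a small constant, then $\widehat\Pi\widehat\beta^\top\widehat T\widehat\beta-\Pi\beta^\top T\beta=O(h)$. The inverse in (2.1) is bounded, so the plug-in error is $O(h)$. For larger $h$, the final projection bounds the error by $2c_0^2=O(h)$. ∎

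### A.2 THE MOMENT FIT

**Lemma A.3.** *The differential of $F$ is injective (a) in Regime I, whenever $v>0$, the priors are positive and the $a_l$ are distinct, and (b) in Regime II, whenever the $a_l$ are affinely independent.*

*Proof.* (a) The map sending $f$ to $q(t)=\mathbb Ef(t+\sqrt v\zeta)$ is a bijection on polynomials of degree at most $2K$. A vector $(\dot\pi,\dot a,\dot v)$ in the kernel therefore satisfies
$$\sum_l\big[\dot\pi_lq(a_l)+\pi_l\dot a_lq'(a_l)+\tfrac12\dot v\,\pi_lq''(a_l)\big]=0$$
for every such $q$. Taking $q=\prod_l(t-a_l)^2$ gives $\dot v=0$. Hermite interpolation then gives $\dot\pi=0$ and $\dot a=0$.

(b) Injectivity is invariant under invertible linear maps. We may thus take $a_l=e_l-K^{-1}\mathbf 1$ in $H=\mathbf 1^\perp\subset\mathbb R^K$. A tangent vector is a matrix $B$ with rows $\dot a_l$, whose row and column sums vanish. It leaves the third cumulant unchanged to first order exactly when
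$$\sum_lt_l^2(Bt)_l=0\qquad\text{for all }t\in H.$$
Differentiate this identity at $t=a_k$ in a direction $w\in H$. Since $(a_k)_l^2=(1-2/K)\mathbb I(l=k)+K^{-2}$, we obtain
$$(1-2/K)(Bw)_k+2B_{kk}w_k-(2/K)(B^\top w)_k=0.\tag{A.2}$$
Taking $w=a_k$ gives $(3-6/K)B_{kk}=0$. For $K\ge3$ the diagonal therefore vanishes, and (A.2) becomes
$$(K-2)B=2B^\top.$$
Comparing Frobenius norms shows that $B=0$ unless $K=4$.

For $K=4$, the matrix $B$ is symmetric with zero diagonal and zero row sums. Thus $B_{12}=B_{34}$, $B_{13}=B_{24}$ and $B_{14}=B_{23}$. It follows that
$$(1,1,-1,-1),\qquad(1,-1,1,-1),\qquad(1,-1,-1,1)$$
form an eigenbasis of $B$ on $H$. For $K=2$, the vector $(1,-1)$ does so.

In either case, let $t$ be one of these vectors, with $Bt=\lambda t$. Moving the atoms by $x\dot a_l$ multiplies the random sign $t^\top a_Y$ by $1+x\lambda$. Its fourth cumulant becomes $-2(1+x\lambda)^4$, whose derivative at zero is $-8\lambda$. Since $F$ includes fourth cumulants for these $K$, every $\lambda$ vanishes. Hence $B=0$. ∎

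### A.3 PROOFS OF THEOREMS 3.1 AND 3.2

**The pilot.** Put $\epsilon_0=\sqrt{s\log p/n}$, so that $\epsilon_0/\Delta$ is small by (C2). Lemmas A.1 and A.2, applied on the master, give
$$|\widetilde\pi_k-\pi_k|+\|\widetilde\nu_k-\nu_k\|_*+\|\widetilde\beta_k-\beta_k\|_2\lesssim\epsilon_0.$$
The columns of $U$ are $K\bar s$-sparse. Splitting them into $\bar s$-sparse pieces gives $\|\widetilde\psi-\psi^*\|\lesssim\epsilon_0/\Delta$, where $\psi^*$ is the true parameter of $U^\top X$.

If $x$ is bounded and $\|\nu x\|_2\gtrsim\Delta$, then
$$\frac{(\widetilde\beta x)^\top\nu x}{\|\widetilde\beta x\|_2}=\frac{(\widetilde\beta x)^\top T\beta x}{\|\widetilde\beta x\|_2}\gtrsim\Delta.\tag{A.3}$$
In Regime II, apply this to all unit $x$ with $x_K=0$. It shows that the singular values of $[a_1,\dots,a_{K-1}]$ are of order $\Delta$.

In Regime I, apply (A.3) to $x=e_k-e_l$. Each $\nu_k-\nu_l$ has a projection of norm $\gtrsim1$ on the pilot span, whose dimension is at most $K$. With positive probability, a uniform unit vector in that span has absolute inner product $\gtrsim1$ with all these projections. The empirical gaps are accurate to $O(\epsilon_0)$, so the chosen $U$ satisfies $|a_k-a_l|\gtrsim1$.

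**The fit.** In both regimes, $\psi^*$ now lies in a fixed compact set on which Lemma A.3 applies. Since $F$ is polynomial, Taylor's theorem gives a constant $\rho>0$ such that
$$\|F(\psi)-F(\psi^*)\|\gtrsim\|\psi-\psi^*\|\qquad\text{whenever }\|\psi-\psi^*\|\le2\rho.$$
Take $\rho$ small enough that the preceding separation bounds persist on this ball. Then take $C_0$ large enough that $\psi^*$ is feasible in Step 3. It follows that $\|\widehat\psi-\psi^*\|\lesssim\|\widehat F-F(\psi^*)\|$.

Condition on the master's data and apply Lemma A.1 to the $Mn\ge N/2$ local samples. We obtain $\|\bar Z\|_2\lesssim N^{-1/2}$ and
$$\eta:=\|\widehat\psi-\psi^*\|\lesssim\min\{1,\Delta^{-j}N^{-1/2}\},\tag{A.4}$$
where $j=4$ for $K\in\{2,4\}$ and $j=3$ otherwise. Recall that $\Delta=1$ in Regime I.

**The synthetic labels.** For a polynomial $f$ of degree at most $2K$, let $|f|$ be its largest absolute coefficient, and put
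$$D_k(f)=\min_c\max_l\big|\mathbb E[f(Z)\mid Y=l]-\mathbb I(l=k)-c\big|.$$
By (2.3), the relation $\sum_l\pi_l\nu_l=0$, and Lemma A.1(b),
$$\|\widehat{\operatorname{Cov}}(X,f(Z))-\pi_k\nu_k\|_*\lesssim\epsilon|f|+\Delta D_k(f)+\|\mathbb E\nabla f(Z)\|_2.\tag{A.5}$$
By linearity this holds for all such $f$ simultaneously. We may therefore take $f=\widehat f_k(\cdot-\bar Z)$, with expectations over a fresh observation.

*Regime I.* With the true parameters and no empirical centering, Step 4 gives $D_k(f)=0$ and $\mathbb Ef'(Z)=0$. The coefficients depend smoothly on the parameters. By (A.4), the right side of (A.5) is $O(\epsilon)$, and $|\widehat\pi_k-\pi_k|\lesssim N^{-1/2}$.

*Regime II, $K\ge3$.* Here $\|w_k\|_2\lesssim1/\Delta$, so $|f|\lesssim\Delta^{-2}$ and $\|\mathbb E\nabla f\|_2\lesssim\Delta^{-2}N^{-1/2}$. Up to a term independent of $l$, the conditional mean of $f$ is $\frac K{K-2}\big(w_k^\top(a_l-\bar Z)\big)^2$. Also,
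$$\tfrac K{K-2}\big(\mathbb I(l=k)-1/K\big)^2=\mathbb I(l=k)+\tfrac1{K(K-2)}.$$
Hence $D_k(f)\lesssim\eta+N^{-1/2}/\Delta$. The right side of (A.5) is $O(\epsilon/\Delta^2+\Delta^{1-j}N^{-1/2})=O(u_K)$.

*Regime II, $K=2$.* Let $\tau=\operatorname{Var}(Z)$. The polynomial $z^3-3\tau z$ has mean derivative zero and conditional means $-2a_l^3$. Using $\widehat\tau$ and $\bar Z$ changes its coefficients by $O(N^{-1/2})$. Therefore
$$|f|\lesssim\Delta^{-3},\qquad|\mathbb Ef'|\lesssim\Delta^{-3}N^{-1/2},\qquad D_k(f)\lesssim\eta+\Delta^{-3}N^{-1/2}.$$
The right side of (A.5) is $O(\epsilon/\Delta^3)$.

In each case, Lemma A.2 completes the proof. ∎

### A.4 PROOF OF THEOREM 3.3(a)

Every true local class count is at least $n/(2K)$, except with probability $KMe^{-n/(8K)}$, which is small by (C3). Condition on true labels with this property. For fixed $k$ and $v\in\mathcal V$, the unattacked values $v^\top(\widehat\mu_{m,k}-\mu_k)$ are independent centered Gaussians with standard deviations at most $\sigma\asymp n^{-1/2}$.

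If some attack raises their median above $x$, then at least $(1/2-\alpha)M$ unattacked values exceed $x$. Put $y=\sqrt{t/M}$ and $x=C\sigma(\alpha+y)$. For large $C$, this event has probability at most $e^{-2t}$:

- If $y\le1/(2c_0)$, each value exceeds $x$ with probability at most $1/2-\alpha-y$, and Hoeffding's inequality applies.
- Otherwise $M\le4c_0^2t$, and a union bound over subsets gives $2^M\exp\{-Mx^2/(2c_0\sigma^2)\}\le e^{-2t}$.

Take $t\asymp s\log p$ and a union bound over both tails, all classes and $\mathcal V$. Since $\|z\|_*\le2\max_{v\in\mathcal V}|v^\top z|$, we obtain $\|\check\mu_k-\mu_k\|_*\lesssim\epsilon+\alpha/\sqrt n$ for all attacks at once. By Lemma A.2, Algorithm 2 has error $O(\epsilon+\alpha/\sqrt n)$.

Let $Cu_K$ be the bound of Theorem 3.2 at failure probability $\delta/2$. Return the output of Algorithm 2 if it lies within $2Cu_K$ of the output of Algorithm 1, in the metric defining $\operatorname{err}$. Otherwise return the output of Algorithm 1. By the triangle inequality, the resulting error is at most $3Cu_K$ and at most the error of Algorithm 2. It is therefore $O(R_K)$. ∎

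### A.5 PROOF OF THEOREM 3.3(b)

The adversary will draw a decoy model from the posterior given the features. It then makes the local labels equally consistent with the truth and the decoy.

**Lemma A.4.** *Assume (C2), (C3) and $\alpha>0$. Consider finitely many models $P_j$ in the class, with $\mathbb EX=0$ and $P_j(Y=k\mid x)\propto\exp(\vartheta_{j,k}^\top x)$. Suppose that:*

1. *their discriminant directions are pairwise at least $2R$ apart in the metric defining $\operatorname{err}$;*
2. *$\|\vartheta_{j,k}-\vartheta_{j',k}\|_2\le c_1\alpha/\sqrt n$ for all $j,j',k$, where $c_1$ is a sufficiently small constant;*
3. *every guess of a uniform index $J$ from the $N$ feature vectors is wrong with probability at least $3/8$.*

*Then every estimator has error at least $R$ with probability at least $1/10$, under some $P_j$ and some label attack whose machines are chosen independently of the data.*

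*Proof.* Let $\mathcal G$ be the event that, on every machine, $\sum_i(v^\top X_i)^2\le Cn\|v\|_2^2$ for all $2s$-sparse $v$. By (A.1) with $t=n$,
$$\mathbb P(\mathcal G^c)\le2(M+1)p^{2s}e^{-n}\le1/8.$$

Let $Q_{m,j}$ be the law under $P_j$ of machine $m$'s label vector, given its features. By Hoeffding's lemma, the KL divergence between two softmax laws is at most half the squared sup-distance between their logits. Condition 2 and Pinsker's inequality thus give, on $\mathcal G$,
$$\operatorname{TV}(Q_{m,j},Q_{m,j'})\le\alpha':=\alpha/20\qquad\text{for all }m,j,j'.$$

Before the data are drawn, mark each local machine independently with probability $\alpha'$. Draw $J$ uniformly and the data from $P_J$. Then draw $J'$ afresh from the posterior of $J$ given the features. On $\mathcal G$, define the probability distributions
$$Q_m^*=\frac{\max(Q_{m,J},Q_{m,J'})}{1+\operatorname{TV}(Q_{m,J},Q_{m,J'})}\ \ge\ (1-\alpha')Q_{m,J}.$$
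Each marked machine redraws its labels from $\big(Q_m^*-(1-\alpha')Q_{m,J}\big)/\alpha'$. Given the features and $(J,J')$, the reported local label vectors are then independent with laws $Q_m^*$. These laws are symmetric in $J$ and $J'$.

Given the features, $J$ and $J'$ are independent and identically distributed. Condition on features in $\mathcal G$ and on an unordered pair $\{J,J'\}$ of distinct indices. Either index is equally likely to be the true one. The two laws of the observations differ only in the master's labels, so their total variation distance is at most $\alpha'\le1/40$. By condition 1, the error is at least $R$ with conditional probability at least $39/80$.

To respect the budget, cancel the attack if more than $\alpha M$ machines are marked. This event is independent of the conditioning and has probability at most $1/20$ by Markov's inequality. Finally, condition 3 gives $\mathbb P(J\ne J')\ge3/8$. The probability of error at least $R$, averaged over $J$, is at least
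$$\Big(\frac{39}{80}-\frac1{20}\Big)\Big(\frac38-\frac18\Big)>\frac1{10}.\qquad∎$$

**The models.** Put $r=K-1$ and $d=\Delta/2$. Let $A_1,\dots,A_K\in\mathbb R^r$ form a regular simplex, normalized so that $A_Y$ has mean zero and covariance $I$. For a $p\times r$ matrix $V$ with orthonormal columns and $D=\operatorname{diag}(d_1,\dots,d_r)$, set
$$\mu_k=VDA_k,\qquad\Sigma=I-VD^2V^\top.$$
Then $\mathbb EX=0$ and $T=I$. The singular values of $[A_2-A_1,\dots,A_K-A_1]$ lie in $[\sqrt K,K]$. So the model belongs to our class if $V$ has at most $s$ nonzero rows and $d_i\in[de^{-0.1},de^{0.1}]$.

Let $h_{\mathbf j}$ be the orthonormal multivariate Hermite polynomials. By Mehler's formula, the feature density relative to $\mathcal N(0,I)$ is $\Lambda_D(V^\top x)$, where
$$\Lambda_D(z)=\sum_{\mathbf j}\Big(\prod_id_i^{j_i}\Big)\,\mathbb E[h_{\mathbf j}(A_Y)]\,h_{\mathbf j}(z).\tag{A.6}$$
Function norms below are taken under the standard Gaussian law. Cramér's inequality for Hermite polynomials gives $|\mathbb Eh_{\mathbf j}(A_Y)|\lesssim1$. Hypercontractivity gives $\|h_{\mathbf j}\|_{L^4}\le3^{|\mathbf j|/2}$. The coefficients with $1\le|\mathbf j|<j_0$ vanish, where $j_0=4$ for $K=2$ and $j_0=3$ otherwise.

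Let $P_0$ be the model with $D=dI$ and $V_0=[e_1,\dots,e_r]$. Jensen's inequality gives $\Lambda_{dI}(z)\ge\exp\{-(\|z\|_2^2+r)/6\}$, so $\|1/\Lambda_{dI}\|_{L^2}\lesssim1$. Bounding KL by $\chi^2$ and applying Cauchy–Schwarz, the feature laws satisfy
$$\operatorname{KL}(P^X_{D,V}\|P^X_0)\lesssim\|\Lambda_D(V^\top\cdot)-\Lambda_{dI}(V_0^\top\cdot)\|_{L^4}^2.\tag{A.7}$$

**Sparse rotations.** Since $2K\le s\le\sqrt p$, the sparse Varshamov–Gilbert bound [Raskutti et al., 2011] gives a set $\mathcal W$ of $(s-r)$-sparse unit vectors, supported outside the first $r$ coordinates and pairwise at least $1/2$ apart, with $\log|\mathcal W|\gtrsim s\log p$. We may assume $|\mathcal W|\ge16$, because the signed coordinate vectors already form a larger packing than that.

For $0<\phi\le1$, let $P_w$ have $D=dI$ and
$$V_w=[\cos\phi\,e_1+\sin\phi\,w,\ e_2,\dots,e_r].$$
Then $\vartheta_{w,k}=dV_wA_k/(1-d^2)$. The intercepts $\mu_k^\top\vartheta_{w,k}$ do not depend on $k$, so the posteriors have the form required in Lemma A.4. The first coordinate of $A_Y$ has variance one. Hence distinct models are at distance $\asymp d\phi$, both in $\vartheta$ and in $\theta^*$.

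The derivative of $\Lambda_{dI}(V_w^\top x)$ in $\phi$ is $\partial_1\Lambda_{dI}(V_w^\top x)$ times $(-\sin\phi\,e_1+\cos\phi\,w)^\top x$. Under $\mathcal N(0,I)$, the second factor is standard normal and independent of the first. Using $\partial_1h_{\mathbf j}=\sqrt{j_1}\,h_{\mathbf j-e_1}$ in (A.6),
$$\|\partial_1\Lambda_{dI}\|_{L^4}\lesssim\sum_{j\ge j_0}(j+1)^r(\sqrt3\,d)^j\lesssim d^{j_0}.$$
Integrating in $\phi$ and applying (A.7) gives
$$\operatorname{KL}(P_w^X\|P_0^X)\lesssim\phi^2d^{2j_0}.\tag{A.8}$$

First take $d\phi=c\epsilon$, with no attack. By the softmax bound, the labels add $O(d^2\phi^2)$ to the divergence per sample. For small $c$, the mutual information between $w$ and the labeled sample is at most $\frac14\log|\mathcal W|$. Fano's inequality gives error $\gtrsim\epsilon$ with probability at least $1/2$. This settles the case $\alpha=0$.

Next take
$$d\phi=c\min\{\alpha/\sqrt n,\ \epsilon/\Delta^{j_0-1}\}.$$
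By (A.8) and Fano's inequality, every guess from the features is wrong with probability at least $1/2$. Lemma A.4 gives a lower bound of order $d\phi$. In both choices, $\phi\le1$ follows from (C2). This proves the theorem for $K\ne4$.

**Four classes.** Take $A_Y=(\sigma_1,\sigma_2,\sigma_1\sigma_2)$ with independent uniform signs, and $V=V_0$. Compare $D_0$ with
$$D_t=\operatorname{diag}(de^t,de^{-t},d),\qquad0<t\le0.1.$$
The intercepts again do not depend on the class, and the two models are at distance $\asymp dt$.

The only nonzero coefficient in (A.6) with $1\le|\mathbf j|\le3$ has $\mathbf j=(1,1,1)$, and it does not depend on $t$. Since $\sqrt3\,de^t\le0.96$,
$$\|\Lambda_{D_t}-\Lambda_{D_0}\|_{L^4}\lesssim t\sum_{j\ge4}(j+1)^4(\sqrt3\,de^t)^j\lesssim td^4.$$
Choose $dt=c\min\{\alpha/\sqrt n,\ 1/(\Delta^3\sqrt N)\}$, for which (C2) ensures $t\le0.1$. By (A.7) and Pinsker's inequality, the two laws of the $N$ feature vectors are within total variation $1/4$. Lemma A.4 therefore gives a lower bound of order $dt$.

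The largest of the three lower bounds for $K=4$ is of order $R_4$. ∎
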